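# ADAPTIVE PÓLYA TREES WHOSE CREDIBLE BALLS HAVE ASYMPTOTICALLY EXACT COVERAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an adaptive Pólya tree prior whose ordinary $L_2$ credible balls have asymptotically exact frequentist coverage and adaptive radius. The true density on $[0,1]^d$ is assumed bounded above and away from zero, with smoothness at least $\beta$ per dimension in a dyadic sense. This includes Hölder densities of order $\beta d\le1$. The prior depends on the sample size and on $\beta$. The ball around the posterior mean with posterior probability $\gamma$ covers the truth with probability tending to $\gamma$, uniformly over the class. No inflation factor and no self-similarity condition are needed. The radius is asymptotically equal to the actual error. If $\beta\ge1/4$, it has the minimax order for every smoothness $s\in[\beta,2\beta)$, and no uniformly valid confidence set can adapt beyond $2\beta$. If $\beta<1/4$, we prove this on a shorter interval. The same results hold on each dyadic region of fixed size, with the radius governed by the local smoothness. We also show that dependence among the splits is necessary: with independent splits on the dyadic tree, polynomial adaptation of the posterior and its mean forces the worst-case coverage to zero.

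## 1. Introduction

A Pólya tree (PT) generates a density by splitting probability mass at random along a nested partition. In the adaptive Pólya tree (APT) of Ma [14], dependent hidden states select the variances of the splits, so that the amount of shrinkage is learned at each scale and location. These variances determine both how strongly the estimate is smoothed and how uncertain the posterior claims to be. We ask whether learning the shrinkage can make the claimed uncertainty correct.

The most direct test uses the $L_2$ ball centered at the posterior mean with posterior probability $\gamma$. In a regular parametric model its coverage tends to $\gamma$. Cox [8] and Freedman [10] showed that this can fail in infinite dimensions. Positive results for adaptive priors have since relied on enlarging the ball, changing the norm, or restricting the tail of the true parameter. The following heuristic suggests that adaptive shrinkage can make these devices unnecessary.

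**Example 1.** Consider a cell containing $N$ observations. Let $\theta$ be the true contrast between its two halves, and let $t$ be the prior variance of that contrast. To first order, the mean squared error of the posterior mean exceeds the posterior variance by
$$\frac{\theta^2-t}{(1+Nt)^2}.$$
The derivative in $t$ of the log marginal likelihood has expectation approximately $N^2/2$ times the same expression. The squared $L_2$ norm weights the cells of one level by the squared density, hence approximately by $N^2$. So when many cells share one value of $t$, the likelihood equation for $t$ says that their total squared error equals their total posterior variance. The true contrasts need not resemble draws from the prior.

Exact coverage requires more than this first-order agreement. The posterior fluctuations of the squared distance to the center must match the sampling fluctuations of the loss. There are two obstacles. The truth may have features too fine to detect, and the variance $t$ may sit at the boundary $0$, where the posterior is not Gaussian. We remove both by adding one very fine level at which the prior is deliberately centered slightly away from every smooth density.

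Section 2 defines the prior and proves a Bernstein–von Mises theorem for the squared error (Theorem 1), from which exact coverage follows. Section 3 shows that for $\beta\ge1/4$ the range of adaptation cannot be extended beyond its endpoint. It also shows that independent splits cannot give both adaptation and coverage (Theorem 2). Section 4 lists the limitations.

We end with the earlier work. Leahu [13] recovered the match between posterior and sampling laws for strongly undersmoothing Gaussian priors. Szabó, van der Vaart and van Zanten [19] and Rousseau and Szabó [17] proved coverage of inflated adaptive balls under polished tail conditions. Castillo and Nickl [6] and Ray [15] obtained exact coverage through weaker norms. Castillo and Randrianarisoa [7] built enlarged bands from optional Pólya trees under self-similarity.

The closest result is [20], in the white noise model. It shows that a hyperprior on the regularity of a Gaussian prior fails to give honest adaptive balls over $[\beta,2\beta]$, and it obtains such balls by replacing the hyperprior with a risk estimate. Here the posterior comes from Bayes' formula alone, and the limiting coverage equals the nominal level. To our knowledge this has not been shown before for an adaptive posterior in $L_2$.

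Several ingredients are classical. Confidence balls based on loss estimation, and the limit $2\beta$, come from the frequentist literature [18, 1, 16, 4, 2]. The Gaussian version of Example 1 underlies empirical Bayes and Stein estimation [9, 18]. Block priors were used for exact rate adaptation in [11]. Theorem 2 is in the spirit of Cai's lower bound for separable estimators [3].

## 2. Method

### 2.1. Partitions and smoothness classes

Let $\Omega=[0,1]^d$ and $\mathcal A^0=\{\Omega\}$. We obtain $\mathcal A^{k+1}$ by halving each $A\in\mathcal A^k$ into $A_l$ and $A_r$, using the coordinates in cyclic order.

For a density $f$ with distribution $P$, let $f_A=P(A)/|A|$, and let $f_k$ be the step function equal to $f_A$ on each $A\in\mathcal A^k$. The *split coefficient* of $A$ is
$$u_A=\frac{P(A_l)-P(A_r)}{P(A)}.$$

**Definition 1.** For $s>0$ and $M\ge2$, $\mathcal F(s,M)$ is the set of densities with $1/M\le f\le M$ whose oscillation on each $A\in\mathcal A^k$ is at most $M2^{-ks}$, for every $k$.

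A positive density that is Hölder of order $sd\le1$ belongs to $\mathcal F(s,M)$ for large $M$. The minimax $L_2$ rate for this smoothness is $n^{-s/(2s+1)}$.

The data $X=(X_1,\dots,X_n)$ are i.i.d. from a density $f^0$, with distribution $P^0$ and split coefficients $\theta_A$. We write $N_A$ for the number of observations in $A$, and $D_A=N_{A_l}-N_{A_r}$.

### 2.2. A calibrated adaptive Pólya tree

Fix $\beta>0$ and put
$$\varepsilon=n^{-\beta/(2\beta+1)},\qquad \omega=e^{\sqrt{\log n}},\qquad \delta=\omega\max\{n^{-4\beta/(4\beta+1)},\varepsilon^3\},\qquad c=\omega\sqrt\delta .$$
The factor $\omega$ is $n^{o(1)}$ and exceeds every power of $\log n$. The first term in the maximum is the larger one when $\beta>1/4$. Both terms are polynomially smaller than $\varepsilon^2$.

Define four levels,
$$j=\lceil\log_2\log n\rceil,\quad k_0=\lceil\log_2(n\delta)\rceil,\quad k_1=\lceil\log_2\delta^{-1/(2\beta)}\rceil,\quad K=\lceil2\log_2(n\delta\omega)\rceil .$$
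For large $n$ we have $j<k_0<k_1<K$. Let $\mathcal K=\{k_0,\dots,k_1-1\}\cup\{K\}$. Set $v_k=2^{-2\beta k}$ for $k<k_1$, and $v_K=c^2$.

For $k\in\mathcal K$ and $R\in\mathcal A^j$, the *block* $(k,R)$ is the collection of cells of $\mathcal A^k$ inside $R$.

**Definition 2.** The prior $\Pi$ is generated as follows, independently across blocks and of the first step.

1. The masses of the cells of $\mathcal A^{k_0}$ are Dirichlet$(1,\dots,1)$.
2. Each block $(k,R)$ draws a state $\alpha$ with probability proportional to $\alpha^{-2}$, from the positive integers for which $t=1/(2\alpha+1)$ lies in $[1/n,\,v_k\log n]$. Given $\alpha$, the variables $(1+u_A)/2$ in the block are independent Beta$(\alpha,\alpha)$. Thus $t$ is the prior variance of $u_A$.
3. On the levels $k_1\le k<K$, all $u_A$ are zero.
4. Each $A\in\mathcal A^K$ is cut off center, with $|A_l|=(1+c)|A|/2$. The density is constant on the resulting pieces.

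Throughout Section 2, the symbols $A_l,A_r,u_A,\theta_A,D_A$ on level $K$ refer to the off-center cut. The function $f_{K+1}$ is the average of $f$ over its pieces.

Remark I: This is an APT in the sense of [14], with a fixed partition. The hidden state is the vector of the $\alpha$'s, which is drawn at $R$ and inherited by all its descendants. The base density is $1/(1+c)$ on the left pieces of the last level and $1/(1-c)$ on the right pieces.

Remark II: The likelihood factorizes over cells, so the blocks and the Dirichlet vector remain independent under the posterior. Each block has at most $n$ states, and the posterior can be computed exactly in polynomial time.

Given $t$, the posterior mean and variance of $u_A$ are
$$\hat u_A(t)=\frac{tD_A}{1+(N_A-1)t},\qquad \{1-\hat u_A(t)^2\}\frac{t}{1+N_At}.\tag{2.1}$$
The next identity makes Example 1 precise.

**Lemma 1.** *Let $\ell(t)$ be the log marginal likelihood of a block, and let $t_+=t/(1+2t)$ correspond to the state $\alpha+1$. Then*
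$$\ell(t_+)-\ell(t)=\sum_A\log\Big(1-\frac{t^2Q_A(t)}{1-t}\Big),\qquad Q_A(t)=\frac{D_A^2-N_A-N_A(N_A-1)t}{\{1+(N_A-1)t\}(1+N_At)}.$$

**Proof.** The prior density of $u_A$ in state $\alpha+1$ is $(1-u^2)/(1-t)$ times its density in state $\alpha$. The ratio of the marginal likelihoods of the cell is therefore $\{1-E(u_A^2\mid X,t)\}/(1-t)$. Substitution in (2.1) gives $E(u_A^2\mid X,t)=t+t^2Q_A(t)$. $\square$

### 2.3. Coverage and size of the credible balls

Let $\mathcal W$ be the set of functions $w:\Omega\to[0,1]$ that are constant on the cells of $\mathcal A^j$ and have maximum $1$. Write $\|g\|_w^2=\int wg^2$. The choice $w=1$ gives the $L_2$ norm. For large $n$, $\mathcal W$ contains the indicator of any given finite union of dyadic cells.

Let $\hat f$ be the posterior mean. Let $r_\gamma(w)$ be the smallest $r$ such that $\Pi(\|f-\hat f\|_w\le r\mid X)\ge\gamma$. Put
$$\tau_n^2=2^{K+1}n^{-2}\int w^2(f^0)^2 .$$

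**Theorem 1.** *Fix $\beta>0$, $M\ge2$ and $\gamma\in(0,1)$. The following hold as $n\to\infty$, uniformly over $f^0\in\mathcal F(\beta,M)$ and $w\in\mathcal W$.*

*(i) There are random variables $Z_n$, converging in law to $N(0,1)$, such that*
$$\sup_y\Big|\Pi\big(\|f-\hat f\|_w^2-\|f^0-\hat f\|_w^2\le\tau_ny\mid X\big)-\Phi(y-Z_n)\Big|\to0\quad\text{in probability}.$$

*(ii) $P^0\{\|f^0-\hat f\|_w\le r_\gamma(w)\}\to\gamma$.*

*(iii) $r_\gamma(w)/\|f^0-\hat f\|_w\to1$ in probability.*

*(iv) Fix $s\ge\beta$. Suppose that the oscillation of $f^0$ is at most $M2^{-ks}$ on every $A\in\mathcal A^k$, $k\ge j$, on which $w>0$. Then, with probability tending to one,*
$$r_\gamma(w)^2\le C(\beta,s,M)\,\big(n^{-2s/(2s+1)}+\delta\omega^2\big)\int w .$$

*(v) Let $w_1,\dots,w_p\in\mathcal W$ have disjoint supports, with $p$ fixed. The intersection of their $\gamma$-credible balls has posterior probability tending to $\gamma^p$ in probability, and coverage tending to $\gamma^p$.*

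Remark: The term $\delta\omega^2$ in (iv) is negligible when
$$\beta\le s<2\beta\quad\text{if }\beta\ge\tfrac14,\qquad\qquad \beta\le s<\frac{3\beta}{2-2\beta}\quad\text{if }\beta<\tfrac14 .$$
On these intervals the radius has the minimax order, with no logarithmic loss.

**Example 2.** Take $d=1$ and $\beta=0.51$. The balls have asymptotically exact coverage at every positive Hölder density of order at least $0.51$. Their radius has the minimax order for all Hölder orders in $[0.51,1]$. If the density is Lipschitz on one half of the interval and rougher on the other, the ball for the smooth half has radius $O(n^{-1/3})$.

### 2.4. The posterior on one block

To prove uniformity, we let $f^0\in\mathcal F(\beta,M)$ and $w\in\mathcal W$ vary arbitrarily with $n$. Constants depend only on $\beta$ and $M$, and $\eta$ denotes a small positive constant.

We write $x\preceq y$, or $x=O_*(y)$, if $|x|\le C(\log n)^Cy$. For random quantities this is to hold with probability tending to one under the joint law of the data and a posterior draw, simultaneously for all blocks. There are only $O(\log^2n)$ blocks, so Markov's and Chebyshev's inequalities suffice to give such bounds.

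Fix a block $(k,R)$. Sums run over its $b$ cells. Put
$$m=2^k,\quad \sigma^2=m/n,\quad v=v_k,\quad \mu=\min(\sigma^2,v),\quad \kappa=\sqrt\mu,\quad \rho(t)=\sigma^2+t,$$
$$\lambda_A=nP^0(A)=f^0_A/\sigma^2,\qquad \bar e=b^{-1}\sum\theta_A^2 .$$
We have $b\asymp m/\log n$ and $\theta_A^2\lesssim v$. On level $K$, $\theta_A=c+O(2^{-\beta K})=c\{1+o(1)\}$.

The definitions in Section 2.2 give
$$\delta\le\mu\le\varepsilon^2,\qquad \kappa\mu+v^2\le2\delta/\omega,\qquad \mu/\sqrt m\le\delta,\tag{2.2}$$
$$\sigma^2/\sqrt m\le\delta\quad(k<k_1),\qquad\qquad \sigma^2/\sqrt m\asymp\delta\omega\quad(k=K).\tag{2.3}$$
On level $K$ we also have $\mu=v$, and both $v/\sigma^2$ and $(\kappa\mu+v^2)/\delta$ are at most $n^{-\eta}$.

Given the counts $N_A$, the $D_A$ are independent, and each is a sum of $N_A$ independent signs with mean $\theta_A$. Define the conditionally centered variables
$$W_A=D_A-N_A\theta_A,\qquad \xi_A=D_A^2-N_A-N_A(N_A-1)\theta_A^2 .$$
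Note that $\xi_A=0$ when $N_A\le1$.

**Lemma 2.** *The following bounds hold. Those in (b) and (c) hold simultaneously for any polynomial number of prescribed weight vectors with $|y_A|\le1$.*

*(a) $N_A-\lambda_A\preceq\sqrt{\lambda_A}+1$ and $W_A^2\preceq N_A$. For $0\le t\le v\log n$, both $1+N_At$ and $1+(N_A-1)t$ equal $(1+\lambda_At)\{1+O_*(\kappa)\}$. Moreover, $E(u_A^2\mid X)\preceq v$.*

*(b) For deterministic weights, $\sum y_A\{N_A(N_A-1)-\lambda_A^2\}\preceq\kappa m/\sigma^4$. In particular, $\sum_{N_A\ge2}N_A^2\preceq m/\sigma^4$.*

*(c) For weights that depend only on the counts $N_A$, $\sum y_A\xi_A\preceq\sqrt m\,\sigma^{-3}(\sigma^2+\bar e)^{1/2}$.*

**Proof.** (a) The first two bounds are Bernstein's and Hoeffding's inequalities. The next follows from
$$\frac{t(\sqrt{\lambda_A}+1)}{1+\lambda_At}\le\min(\sqrt t,\lambda_A^{-1/2})+\min(t,\lambda_A^{-1})\preceq\kappa .$$
Finally, $D_A^2\preceq N_A+N_A^2v$, so (2.1) gives $\hat u_A(t)^2\preceq v$ and $E(u_A^2\mid X,t)\preceq v$.

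(b) Replace $n$ by a Poisson variable with mean $n$. The probability of any event in the original model is at most $e\sqrt n$ times its Poisson probability.

The variables $N_A(N_A-1)-\lambda_A^2$ are now independent and centered, with variances $4\lambda_A^3+2\lambda_A^2$. Outside an event of arbitrarily small polynomial probability, they are $O_*(\lambda_A^{3/2}+1)$. We have $m/\sigma^4\ge1$, so Bernstein's inequality after truncation bounds the sum by
$$O_*\big(\{m(\sigma^{-6}+\sigma^{-4})\}^{1/2}\big)=O_*\big((n^{-1/2}+\sqrt m/n)\,m/\sigma^4\big).$$
By (2.2) and (2.3), $n^{-1/2}+\sqrt m/n\lesssim\sqrt\delta\le\kappa$.

(c) We have $\xi_A=2N_A\theta_AW_A+W_A^2-E(W_A^2\mid N_A)$. Its conditional subexponential norm is at most a constant times $(N_A+N_A^{3/2}|\theta_A|)1\{N_A\ge2\}$. Bernstein's inequality gives
$$\sum y_A\xi_A\preceq\Big\{\sum_{N_A\ge2}(N_A^2+N_A^3\theta_A^2)\Big\}^{1/2}.$$
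If $v\le\sigma^2$, then $N_A\theta_A^2\preceq1$ and (b) applies. If $v>\sigma^2$, then $N_A\asymp\sigma^{-2}$. Both cases give the stated bound. $\square$

The variance that balances error against posterior spread is the zero of
$$G(t)=\sum h_A(t)(\theta_A^2-t),\qquad h_A(t)=(\lambda_A^{-1}+t)^{-2}.$$
This zero is unique because the block is confined to a small region.

**Lemma 3.** *$G$ has a zero $t_*=\bar e\{1+o(1)\}$. Uniformly in $t\ge0$,*
$$G(t)=\{1+o(1)\}\,(t_*-t)\sum h_A(t),\qquad \sum h_A(t)\asymp b/\rho(t)^2 .$$
*On level $K$, with $\Gamma=\sum\lambda_A^2$, we have $G(t)=\Gamma(t_*-t)\{1+O_*(v/\sigma^2)\}$ for $t\le v\log n$.*

**Proof.** Write $G(t)=\{e(t)-t\}\sum h_A(t)$, where $e(t)$ is the average of the $\theta_A^2$ with weights $h_A(t)$.

The oscillation of $f^0$ on $R$ tends to zero, so the $\lambda_A$ agree up to a factor $1+o(1)$. Hence $e(t)=\bar e\{1+o(1)\}$ uniformly in $t$, and $e$ has a fixed point $t_*$. The logarithmic derivatives of the $h_A$ differ from one another by $o(1/\rho(t))$, so
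$$|e'(t)|\le o(1)\,e(t)/\rho(t).$$
On $[t_*/2,2t_*]$ this derivative is $o(1)$. Outside that interval, $|e(t)-e(t_*)|\le o(1)t_*\le o(1)|t-t_*|$. In both cases $e(t)-t=\{1+o(1)\}(t_*-t)$.

On level $K$, use $|e'|\lesssim v/\sigma^2$ and $h_A(t)=\lambda_A^2\{1+O_*(v/\sigma^2)\}$. $\square$

Put
$$\rho_*=\rho(t_*),\qquad \Delta=\rho_*/\sqrt m+v^2+\kappa\min(v,\rho_*).$$
By (2.2) and (2.3),
$$\frac{\Delta}{\rho_*}\lesssim\frac1\omega,\qquad \frac{\Delta\sigma^2}{\rho_*}\lesssim\begin{cases}\delta,&k<k_1,\\ \delta\omega,&k=K.\end{cases}\tag{2.4}$$

**Lemma 4.** *Let $\Delta_1=\Delta(\log n)^C$ for a sufficiently large $C$. With probability tending to one, $\Pi(|t-t_*|>3\Delta_1\mid X)\le n^{-10}$.*

**Proof.** Define $U(t)$ by $\ell(t)-\ell(t_+)=t^2U(t)/(1-t)$. Write
$$Q_A=\pi_A\{\xi_A+N_A(N_A-1)(\theta_A^2-t)\},$$
where, by Lemma 2(a),
$$\pi_A=(1+\lambda_At)^{-2}\{1+O_*(\kappa)\}\asymp\sigma^4/\rho(t)^2 .$$

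The numerator of $Q_A$ vanishes when $N_A\le1$, and otherwise it is $O_*(N_A(1+v/\sigma^2))$. Also $t(\sigma^2+v)/\rho(t)\preceq v$. With Lemma 2(b), these facts give
$$t^2Q_A\preceq v,\qquad t^2\sum Q_A^2\preceq mv^2/\rho(t)^2 .$$
Expanding the logarithm in Lemma 1, we get $U=\sum Q_A+O_*(mv^2/\rho(t)^2)$.

Next compare $\sum\pi_AN_A(N_A-1)(\theta_A^2-t)$ with $G(t)$.

- If $v>\sigma^2$, then $\pi_AN_A(N_A-1)=h_A(t)\{1+O_*(\kappa)\}$ for every cell. The difference is $O_*(\kappa m(\bar e+t)/\rho(t)^2)$.
- If $v\le\sigma^2$, first replace $\pi_A$ by $(1+\lambda_At)^{-2}$. Then apply Lemma 2(b) with weights proportional to $(\theta_A^2-t)(1+\lambda_At)^{-2}$. Each step costs $O_*(\kappa mv/\rho(t)^2)$.

Thus, simultaneously for all states,
$$U(t)=G(t)+\sum\pi_A\xi_A+O_*\Big(\frac{m}{\rho(t)^2}\big\{v^2+\kappa\min(v,\rho_*+t)\big\}\Big).\tag{2.5}$$
Lemma 2(c) now gives
$$U(t)-G(t)\preceq\frac{b}{\rho(t)^2}\big(\Delta+\kappa|t-t_*|\big).$$
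By Lemma 3, if $|t-t_*|\ge\Delta_1$, then $U(t)$ has the sign of $t_*-t$ and $|U(t)|\gtrsim b|t-t_*|/\rho(t)^2$.

Neighboring states are at distance $t-t_+\asymp t^2\preceq\Delta$. Also $1/n\le\Delta$, $t_*\lesssim v$ and $\Delta_1=o(\rho_*)$. From any state with $|t-t_*|>3\Delta_1$ we can therefore move through admissible states toward $t_*$, stopping at a distance between $\Delta_1$ and $2\Delta_1$. Every step increases $\ell$, and the total increase is at least a constant times
$$b\Delta_1^2/\rho_*^2\ge(\log n)^2 .$$
There are at most $n$ states, and their prior probabilities differ by a factor of at most $n^2$. The claim follows. $\square$

For a vector $y$ indexed by the block, put
$$\|y\|^2=\frac1m\sum(f_A^0)^2y_A^2=\frac{\sigma^4}{m}\sum\lambda_A^2y_A^2,\qquad V(t)=\frac1m\sum\frac{(f_A^0)^2\,t}{1+\lambda_At}.$$
Let $\bar u=E(u\mid X)$.

**Lemma 5.** *For a posterior draw $(t,u)$,*
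$$\|u-\bar u\|^2=V(t)+O_*(\delta),\qquad \|\bar u-\theta\|^2=V(t_*)+O_*(\delta),\qquad E(\|u-\theta\|^2\mid X)\preceq\mu .$$
*If $k<k_1$, then $V(t)-V(t_*)\preceq\delta$. If $k=K$, then*
$$V(t)-V(t_*)=\frac{\sigma^4\Gamma}{m}(t-t_*)+O_*(\delta).$$

**Proof.** *Posterior spread.* By (2.1) and Lemma 2(a),
$$E(\|u-\hat u(t)\|^2\mid X,t)=V(t)+O_*(\kappa\mu+v^2).$$
The fourth central moment of a Beta$(p,q)$ variable is $O((p+q)^{-2})$, which here is $O_*(\mu^2)$. The conditional standard deviation of $\|u-\hat u(t)\|^2$ is thus $O_*(\mu/\sqrt m)$. By (2.2),
$$\|u-\hat u(t)\|^2=V(t)+O_*(\delta).\tag{2.6}$$

*Error at $t_*$.* Let $a_A=\{1+(N_A-1)t_*\}^{-1}$. Then
$$\hat u_A(t_*)-\theta_A=a_A\{t_*W_A-(1-t_*)\theta_A\}.$$
Given the counts, its square has mean
$$a_A^2\{t_*^2N_A(1-\theta_A^2)+(1-t_*)^2\theta_A^2\}=a_At_*+a_A^2(\theta_A^2-t_*)+O_*(v^2).$$
Sum with the weights $\sigma^4\lambda_A^2/m$. The first term gives $V(t_*)+O_*(\kappa\mu)$. Since $\lambda_A^2a_A^2=h_A(t_*)\{1+O_*(\kappa)\}$, the second gives
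$$\frac{\sigma^4}{m}G(t_*)+O_*(\kappa\sigma^4t_*/\rho_*^2)=O_*(\kappa\mu).$$

The conditional variance of the square is at most a constant times $a_A^4(t_*^4N_A^2+t_*^2N_A\theta_A^2)$. We have $a_A^2t_*^2N_A\preceq\mu$ and $\sum a_A^2\theta_A^2\preceq m\mu$. The weighted sum therefore has conditional standard deviation $O_*(\mu/\sqrt m)$, and
$$\|\hat u(t_*)-\theta\|^2=V(t_*)+O_*(\delta).\tag{2.7}$$

*Changing the state.* The two cases in the proof of Lemma 2(c), together with $\sum N_A\le n$, give $\sum D_A^2\preceq m\rho_*/\sigma^4$. Also $\hat u_A'(t)=D_A/\{1+(N_A-1)t\}^2$. For $|t-t_*|\le3\Delta_1$, it follows that
$$\|\hat u(t)-\hat u(t_*)\|^2\preceq\frac{\Delta^2\sigma^4}{\rho_*^3}\le\frac1{\sigma^2}\Big(\frac{\Delta\sigma^2}{\rho_*}\Big)^2\lesssim\frac{\delta^2}{\mu}.$$
The last step uses (2.4), and on level $K$ also $\sigma^2/\mu\ge\omega^2$. By Lemma 4, $\|\bar u-\hat u(t_*)\|^2$ obeys the same bound.

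The quantities in (2.6) and (2.7) are $O_*(\mu)$, and $\delta\le\mu$. By the Cauchy–Schwarz inequality, replacing $\hat u(t)$ or $\hat u(t_*)$ by $\bar u$ changes them by $O_*(\delta)$. This proves the first two assertions. The third follows from the same bounds and the triangle inequality.

Finally, $V'(t)=\sigma^4m^{-1}\sum h_A(t)$. For $k<k_1$, Lemma 4 and (2.4) give $V(t)-V(t_*)\preceq\Delta\sigma^4/\rho_*^2\lesssim\delta$. For $k=K$, use $h_A=\lambda_A^2\{1+O_*(v/\sigma^2)\}$ and $t-t_*\preceq\delta\omega$. $\square$

Thus error and spread agree to order $\delta$ on every level except the last. On the last level the posterior of $t$ is Gaussian.

**Lemma 6.** *Let $k=K$ and $\hat t=t_*+\Gamma^{-1}\sum\xi_A$. With probability tending to one, the posterior of $t$ is within Kolmogorov distance $n^{-\eta}$ of $N(\hat t,2/\Gamma)$.*

**Proof.** Here $\Delta\asymp\delta\omega$, while $t_*=\{1+o(1)\}\delta\omega^2$. The window $|t-t_*|\le3\Delta_1$ therefore lies inside $[1/n,v\log n]$. This is the purpose of the off-center cut.

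We have $\Gamma^{-1/2}\asymp\delta\omega\sqrt{\log n}$, and $\hat t-t_*\preceq\delta\omega$ by Lemma 2(c). After enlarging the constant in $\Delta_1$, the window contains $\hat t\pm\Gamma^{-1/2}\log n$.

Since $\pi_A-1\preceq\kappa+v/\sigma^2$, Lemma 2(c) gives $\sum(\pi_A-1)\xi_A\preceq\Gamma\delta n^{-\eta}$. By (2.5) and Lemma 3, throughout the window,
$$U(t)=\Gamma(\hat t-t)+O_*(\Gamma\delta n^{-\eta}).$$
Moreover, $t^2/(1-t)=\tfrac12(t-t_+)\{1+O(t)\}$, and the grid spacing is $O(v^2)=O(\delta n^{-\eta})$. Summing the increments of $\ell$ and using $\Gamma\Delta_1^2\preceq1$, we obtain, on the window,
$$\ell(t)=\text{constant}-\frac\Gamma4(t-\hat t)^2+O_*(n^{-\eta}).$$
The prior weight $\alpha^{-2}$ is proportional to $(t-t_+)\{1+O(t)\}$. Posterior probabilities of intervals in the window are therefore Riemann sums for the normal density, up to a polynomially small error. Lemma 4 controls the remaining mass. Decreasing $\eta$ absorbs the logarithmic factors. $\square$

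### 2.5. Proof of Theorem 1

**Step 1: reduction to the blocks.** Let $c_k=0$ for $k<K$ and $c_K=c$. For $A\in\mathcal A^k$, put
$$\chi_A=\frac{1_{A_l}}{1+c_k}-\frac{1_{A_r}}{1-c_k}.$$
Then $f_{k+1}-f_k=\sum_Af_A(u_A-c_k)\chi_A$ and $\int\chi_A^2=2^{-k}/(1-c_k^2)$. For $k\ge k_0$, the $\chi_A$ are orthogonal to one another and to the step functions on $\mathcal A^{k_0}$, both in $L_2$ and in $L_2(w)$.

Decompose $f-f^0=g+r+z$, where
$$g=\sum_{k\in\mathcal K}\sum_{A\in\mathcal A^k}f_A^0(u_A-\theta_A)\chi_A,\qquad r=\sum_{k\in\mathcal K}\sum_{A\in\mathcal A^k}(f_A-f_A^0)(u_A-c_k)\chi_A .$$
The term $z$ is orthogonal to every $\chi_A$ in these sums. It equals $f_{k_0}-f^0_{k_0}$ minus an orthogonal projection of $f^0-f^0_{k_1}$.

The Dirichlet posterior gives $E^0E(\|f_{k_0}-f^0_{k_0}\|_2^2\mid X)\lesssim2^{k_0}/n\lesssim\delta$. Also $\|f^0-f^0_{k_1}\|_2^2\le M^2\delta$. Together with Lemma 5, these give
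$$E(\|z\|_2^2\mid X)\preceq\delta,\qquad E(\|g\|_2^2\mid X)\preceq\varepsilon^2 .$$

To bound $r$, let $T_k=E(\|f_k-f_k^0\|_2^2\mid X)$, and write $\sigma_k^2,\mu_k$ for the values of $\sigma^2,\mu$ on level $k$. Under the posterior, $f_A$ and $u_A$ are independent. Lemmas 2(a) and 5 therefore yield
$$T_{k+1}\le\{1+O_*(v_k)\}T_k+O_*(\mu_k),\qquad k\in\mathcal K .$$
The levels from $k_1$ to $K-1$ add $O(\delta)$ in total. Since $\sum_{k\in\mathcal K}v_k\le n^{-\eta}$, we obtain $T_k\preceq\min(\sigma_k^2,\varepsilon^2)$. Hence
$$E(\|r\|_2^2\mid X)\preceq\sum_{k\in\mathcal K}v_k\min(\sigma_k^2,\varepsilon^2).$$

A term with $v_k\le\varepsilon^2$ is at most $\varepsilon^4$. For the other terms, $v_k\sigma_k^2=2^{k(1-2\beta)}/n$ is monotone in $k$. It is bounded by its values at the ends of the range, which are $O(\delta^{3/2})$ and $O(\varepsilon^4)$. Because $\delta\ge\varepsilon^3$, both are $O(\delta^2/\varepsilon^2)$. Thus
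$$E(\|r\|_2^2\mid X)\preceq\delta^2/\varepsilon^2\le\delta .$$

By Jensen's inequality, the posterior means of $g,r,z$ satisfy the same bounds. Write $\hat g=E(g\mid X)$. Orthogonality and the Cauchy–Schwarz inequality give
$$\|f-\hat f\|_w^2=\|g-\hat g\|_w^2+O_*(\delta),\qquad \|f^0-\hat f\|_w^2=\|\hat g\|_w^2+O_*(\delta).$$
The factor $1/(1-c^2)$ on level $K$ changes these expressions by $O_*(c^4)=o(\delta)$.

Let $w_R$ be the value of $w$ on $R$. Summing Lemma 5 over the blocks, we find
$$\|f^0-\hat f\|_w^2=\sum_{k\in\mathcal K}\sum_Rw_RV_{k,R}(t_{*,k,R})+O_*(\delta).\tag{2.8}$$
We also find, with $m$, $\sigma$, $\Gamma_R$, $t_R$ and $\hat t_R$ referring to level $K$,
$$\|f-\hat f\|_w^2-\|f^0-\hat f\|_w^2=\frac{\sigma^4}m\sum_Rw_R\Gamma_R(t_R-\hat t_R)+\frac{\sigma^4}m\sum_{A\in\mathcal A^K}w_A\xi_A+O_*(\delta).\tag{2.9}$$

**Step 2: the two Gaussian limits.** Since $\int w^2\gtrsim1/\log n$, we have
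$$\delta\omega/\sqrt{\log n}\lesssim\tau_n\lesssim\delta\omega .$$
The remainder in (2.9) is therefore $o(\tau_n)$.

The $t_R$ are independent under the posterior. The Kolmogorov distance between two convolutions is at most the sum of the distances between their factors. By Lemma 6, the first term of (2.9) is asymptotically centered normal under the posterior, with variance
$$\frac{2\sigma^8}{m^2}\sum_Aw_A^2\lambda_A^2=\frac{2m}{n^2}\int w^2(f_K^0)^2=\tau_n^2\{1+o(1)\}.\tag{2.10}$$

Let $\tau_nZ_n$ be the second term of (2.9). Given the counts, the $\xi_A$ are independent and centered, with
$$\operatorname{Var}(\xi_A\mid N_A)=2N_A(N_A-1)(1-\theta_A^4)+4N_A(N_A-1)(N_A-2)\theta_A^2(1-\theta_A^2).$$
We have $N_A\theta_A^2\preceq n^{-\eta}$. By Lemma 2(b), the conditional variance of $\tau_nZ_n$ is thus asymptotic to (2.10).

Also $E(|\xi_A|^3\mid N_A)\preceq N_A^31\{N_A\ge2\}$. The Lyapunov ratio is therefore
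$$O_*\Big(\frac{(1+\sigma^{-2})\,m/\sigma^4}{(m/\sigma^4)^{3/2}}\Big)=O_*\Big(\frac{\sigma^2+1}{\sqrt m}\Big)\to0 .$$
So $Z_n$ is asymptotically $N(0,1)$ given the counts. This proves (i).

**Step 3: consequences.** By (i),
$$r_\gamma(w)^2=\|f^0-\hat f\|_w^2+\tau_n\{Z_n+\Phi^{-1}(\gamma)+o_P(1)\}.$$
The ball contains $f^0$ exactly when the expression in braces is nonnegative. This proves (ii).

The level-$K$ terms in (2.8) have order $\delta\omega^2\int w$, which dominates both $\tau_n$ and $O_*(\delta)$. This proves (iii).

Under the assumption of (iv), Lemma 3 gives $t_*\lesssim2^{-2ks}$ on every block with $k<k_1$ and $w_R>0$. Hence $V_{k,R}(t_*)\lesssim|R|\min(2^k/n,2^{-2ks})$. Summing the two geometric series in (2.8), and using (iii), proves (iv).

For weights with disjoint supports, the first terms of (2.9) are independent under the posterior. The second terms are independent given the counts. This proves (v). $\square$

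## 3. Two obstructions

In this section all cuts are at midpoints, and $\chi_A=1_{A_l}-1_{A_r}$. Let $P_u$ denote sampling from the uniform density.

The first obstruction is known [16, 4, 2] and rests on Ingster's testing argument [12]. We include the short proof for our classes.

**Proposition 1.** *Let $C_n$ be confidence sets with $\liminf_n\inf_{\mathcal F(\beta,M)}P^0(f^0\in C_n)\ge\gamma>1/2$. Then, for some $a>0$,*
$$\liminf_nP_u\big\{\operatorname{diam}_{L_2}(C_n)\ge a\,n^{-2\beta/(4\beta+1)}\big\}>0 .$$

**Proof.** Let $k$ be the least integer with $2^k\ge Cn^{2/(4\beta+1)}$, and let $\zeta=2^{-k\beta}/2$. For any signs $e_A$, the density $1+\zeta\sum_{A\in\mathcal A^k}e_A\chi_A$ belongs to $\mathcal F(\beta,M)$ and lies at distance $\zeta$ from $1$.

Mix the laws of the sample over independent fair signs. The likelihood ratio of this mixture with respect to $P_u$ has second moment at most
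$$\cosh(n\zeta^22^{-k})^{2^k}\le\exp(n^2\zeta^42^{-k-1}).$$
For large $C$, the total variation distance is then below $\gamma-1/2$. Under $P_u$, the set $C_n$ consequently contains both $1$ and one of these densities with probability at least $\gamma-1/2-o(1)$. $\square$

The uniform density belongs to every $\mathcal F(s,M)$, so adaptation to any $s>2\beta$ is impossible. For $\beta\ge1/4$, Theorem 1 covers the whole feasible range except the endpoint, where it loses a factor $n^{o(1)}$.

The second obstruction explains why the shrinkage states must be dependent.

**Theorem 2.** *Let $\Pi_n$ be any priors on densities under which all split coefficients $u_A$ are independent. Suppose that, under $P_u$, the posterior mean $\hat f$ and a posterior draw $f$ satisfy*
$$\|\hat f-1\|_2+\|f-1\|_2=o_P(a_n).$$
*Let $r_\gamma$ be the radius of the $\gamma$-credible $L_2$ ball around $\hat f$. If $L_n\ge1$ and $L_na_n=O\{(n\log n)^{-\beta/(2\beta+1)}\}$, then*
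$$\inf_{f^0\in\mathcal F(\beta,M)}P^0\big(\|f^0-\hat f\|_2\le L_nr_\gamma\big)\to0 .$$

Remark: The theorem applies to PTs with arbitrary deterministic pseudo-counts, to spike-and-slab PTs [5], and to APTs with independent states on a fixed tree. If such a posterior and its mean improve on the rate for smoothness $\beta$ by a power of $n$, then even inflation by a smaller power of $n$ does not restore coverage.

**Proof.** Take $2^k\asymp(n\log n)^{1/(2\beta+1)}$ and $\zeta=2^{-k\beta}/2$. Let
$$f^0=1+\zeta\sum_{A\in\mathcal A^k}\chi_A\in\mathcal F(\beta,M).$$
Under the posterior the $u_A$ remain independent, and the law of $u_A$ depends only on $(N_{A_l},N_{A_r})$.

Let $\mathcal G$ be generated by the level-$k$ counts and the posterior draws of the coefficients on levels less than $k$. These variables have the same law under $P^0$ and $P_u$. We have
$$\|f-1\|_2^2=\|f_k-1\|_2^2+\sum_{A\in\mathcal A^k}S_A,\qquad S_A=\int_A(f-f_A)^2 .$$
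The first term is $\mathcal G$-measurable. Given $\mathcal G$, the $S_A$ are independent, and $S_A$ depends on the data only through the observations in $A$.

With probability tending to one, $N_A\le2n/2^k$ for all $A\in\mathcal A^k$. The conditional likelihood ratio of the observations in $A$ is at most $e^{\zeta D_A}$. By Hoeffding's inequality under $P^0$, outside an event of conditional probability $n^{-3}$, this is at most
$$\exp\{N_A\zeta^2+\zeta(6N_A\log n)^{1/2}\}\le C .$$
Put $Y_A=1-\exp(-S_A/a_n^2)$. It follows that
$$E^0(Y_A\mid\mathcal G)\le C\,E_u(Y_A\mid\mathcal G)+n^{-3}.$$

By assumption, $\prod_A\{1-E_u(Y_A\mid\mathcal G)\}\to1$ in probability, so $\sum_AE_u(Y_A\mid\mathcal G)\to0$ in probability. Since $2^k\le n$, the same holds for $\sum_AE^0(Y_A\mid\mathcal G)$. Hence $\|f-1\|_2=o_P(a_n)$ under $P^0$ as well.

The split coefficients of $\hat f$ are $E(u_A\mid X)$, so the same argument applies to $\hat f$. Under $P^0$ we therefore have $L_nr_\gamma=o_P(\zeta)$, while $\|f^0-\hat f\|_2=\zeta\{1+o_P(1)\}$. The coverage tends to zero. $\square$

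## 4. Concluding remarks

Sharing a shrinkage state among nearby cells of one scale makes the posterior estimate its own squared error. Together with one off-center level, this gives $L_2$ credible balls that are adaptive and have asymptotically exact coverage. Theorem 2 shows that some dependence among the splits, a feature that Ma introduced to improve estimation, is necessary for adaptive and valid balls on the dyadic tree.

The results have the following limits.

- The prior depends on $n$ and $\beta$. It is not the default specification of [14], and it does not use randomized partitions.
- The off-center level adds a term of order $\delta\omega^2$ to the squared error of the posterior mean, even when the truth is uniform.
- The draws are histograms, so Hölder smoothness above one is not exploited.
- The constants are chosen for the asymptotic argument, and we make no claim about moderate sample sizes.
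- For $\beta<1/4$, we have not reached the full interval $[\beta,2\beta)$. The loss comes from terms of order $\varepsilon^3$, such as the inner product of $g$ and $r$ in Section 2.5. Whether dependence across scales can calibrate these terms remains open.
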